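# Tight Bounds for Reverse Greedy in Average Regret Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to select $q$ out of $n$ points in $d$ dimensions so that users with uniformly distributed linear preferences have small average regret. Storandt and Funke (2019) gave a guarantee for the reverse greedy algorithm that depends on the steepness of the instance. We show that, with exact volume computations and unrestricted dimension, the worst-case ratio of this algorithm is $\Theta(n-q)$. For every fixed $\epsilon>0$, a ratio of $n^{1-\epsilon}$ already occurs in dimension $O(\log^2 n)$. In every fixed dimension, however, reverse greedy is a constant-factor approximation, and the best constant lies between $2^{\Omega(\sqrt d)}$ and $d^{O(d^2)}$. For the regret minimizing permutation problem in unrestricted dimension, its ratio lies between $\Omega(\log n)$ and $O(\log^3 n)$.

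## Introduction

A shop that can display only $q$ of its $n$ products wants each visitor to find something nearly as good as their favorite. Storandt and Funke (2019) measure the quality of such a selection by its *average regret*, the fraction of utility lost when integrating over all linear preferences.

Their forward greedy algorithm approximates the retained utility within $1-1/e$, but this says little about the regret when the regret is small. For the regret itself they use *reverse greedy*, which starts with all products and keeps deleting the one that is missed least. Its guarantee (their Lemma 15) is inherited from general supermodular minimization and ignores the geometry of the problem. In this paper, we determine how far that guarantee can be improved.

### Related Work

Il'ev (2001) proved that reverse greedy minimizes a decreasing supermodular function within a factor $(e^z-1)/z$, where $z=\sigma/(1-\sigma)$ and $\sigma$ is the steepness. Zeighami and Wong (2016; 2018) applied this to the related average regret ratio and suggested that the bound is loose. We know of no other guarantee for reverse greedy on average regret, and of no lower bound.

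For metric $k$-median, the ratio of reverse greedy was placed between $\Omega(\log n/\log\log n)$ and $O(\log n)$ in (Chrobak, Kenyon, and Young 2006). We borrow two ideas from that work: averaging over all but $q$ candidates for deletion, and building lower bounds from layers that disappear one after another. Their upper bound needs the triangle inequality, which we replace by a convexity theorem of Ball (1988). For $k$-center, the ratio is $\Theta(k)$ (Hershkowitz and Kehne 2018). Our treatment of overlapping caps is in the spirit of the cap covering technique of Bárány and Larman (1988).

### Contribution

We prove the following for reverse greedy in the model of Storandt and Funke.

- Its ratio is at most $1+15(n-q)$ in every dimension. For every $q$ and infinitely many $n$, there are high-dimensional instances with ratio at least $(n-q)/12$.
- For fixed $\epsilon>0$, there are instances with $d=O(\log^2 n)$, $q=(n+1)/2$ and ratio at least $n^{1-\epsilon}$.
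- In dimension $d$, its worst ratio over all $n$ and $q$ is at least $2^{\Omega(\sqrt d)}$ and at most $d^{O(d^2)}$.
- For the accumulated regret of a permutation, its ratio is always $O(\log^3 n)$ and can be $\Omega(\log n)$.

All bounds assume exact volumes and hold for every way of breaking ties. The lower bounds concern this algorithm and are not hardness results.

## Preliminaries

### Basic Setting and Properties

Let $S\subset\mathbb R^d_+$ consist of $n$ points, with $d\ge2$. Let $\Omega$ be the simplex of preferences, with its volume normalized to 1. We identify $a\in S$ with the affine function $a(x)=x^Ta$ on $\Omega$. For nonempty $R\subseteq S$, put
$$f_R=\max_{a\in R}a,\qquad \rho(R)=\int_\Omega(f_S-f_R).$$
The average regret of $R$ is $\rho(R)/\int f_S$. The denominator does not affect ratios, so we work with $\rho$ and write $\mathrm{OPT}_q=\min_{|R|=q}\rho(R)$. Any finite set of affine functions becomes an instance after adding a large common constant, which leaves $\rho$ unchanged. We write $y_+=\max(y,0)$ and $y_-=\max(-y,0)$.

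**Definition 1 (Reverse Greedy)** *The contribution of $a\in R$ is $c(a,R)=\rho(R-a)-\rho(R)$, or $\infty$ if $R=\{a\}$. A run of reverse greedy is a sequence $S=R_n\supset\dots\supset R_1$ in which $R_{t-1}$ arises from $R_t$ by deleting a point of minimum contribution. That minimum is denoted by $\delta_t$.*

Contributions can only grow when $R$ shrinks. Hence $\delta_n\le\delta_{n-1}\le\dots\le\delta_2$.

### Limits of the Existing Guarantees

Il'ev's steepness is $\sigma=\max_{a\ne0}\,(1-c(a,S)/\int a)$. Some nonzero point $a$ is the best choice on a set of volume at most $1/(n-1)$. Since $\int a^2\le2(\int a)^2$, Cauchy–Schwarz gives $c(a,S)\le\sqrt{2/(n-1)}\int a$. So the steepness guarantee is at least $2^{\Omega(\sqrt n)}$ on *every* instance. It is infinite as soon as a nonzero point is dominated.

The forward greedy algorithm has no bounded ratio at all.

**Example 2** *Let $S=\{(1,0),(0,1),(\frac12+\epsilon,\frac12+\epsilon)\}$ and $q=2$. Forward greedy takes the third point first and ends with $\rho=(\frac12-\epsilon)^2/2$. The first two points have $\rho=\epsilon^2$.*

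## A Linear Upper Bound

We compare a run with a fixed set $O\subseteq S$. This set divides $\Omega$ into the convex *cells* $C_o=\{x:o(x)=f_O(x)\}$, which overlap only in null sets.

### Contributions within One Cell

We use the following theorem from (Ball 1988). For this form, in which $G$ need not be even, see (Brazitikos et al. 2014, Section 2.5).

**Theorem 3 (Ball)** *Let $G:\mathbb R^t\to[0,\infty)$ be log-concave with $G(0)>0$, and let $I(v)=\int_0^\infty G(yv)\,dy$. If $0<I(v_i)<\infty$ for finitely many vectors $v_i$, then $1/I(\sum_i v_i)\le\sum_i1/I(v_i)$.*

**Lemma 4** *Let $\ell_1,\dots,\ell_t$, with $t\ge2$, be affine functions on a convex body $C$. Put $Z=\min_a\ell_a$, $A=\int_CZ_+$, $B=\int_CZ_-$ and $c_a=\int_C(\min_{b\ne a}\ell_b-Z)$. For all $u>0$,*
$$\sum_ac_a-\max_ac_a\le(1+2u)A+(2+1/u)B.$$

*Proof.* Assume first that $A>0$, and let $\eta=u/(1+u)$. The number $c_a$ is the volume of
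$$T_a=\{(x,y):x\in C,\ \ell_a(x)<y\le\ell_b(x)\text{ for all }b\ne a\},$$
and these sets are disjoint. Let $c'_a$ be the volume of the part of $T_a$ with $y>0$ and $\ell_a(x)\ge-\eta y$. Every other point of $T_a$ satisfies $Z(x)<0$ and $Z(x)<y<|Z(x)|/\eta$. Therefore
$$\sum_a(c_a-c_a')\le(1+1/\eta)B=(2+1/u)B.$$

By the Brunn–Minkowski inequality, $G(v)=\mathrm{vol}\{x\in C:\ell_a(x)\ge v_a\text{ for all }a\}$ is log-concave. We have $I(\mathbf 1)=A$ and $I(\mathbf 1-(1+\eta)e_a)=A+c_a'$. The $t$ vectors $\mathbf 1-(1+\eta)e_a$ sum to $(t-1-\eta)\mathbf 1$. So Theorem 3 gives $(t-1-\eta)/A\le\sum_a1/(A+c'_a)$, that is,
$$\sum_a\frac{c'_a}{A+c'_a}\le1+\eta.$$

Order the indices so that $c'_1\ge c'_2\ge\cdots$, and let $T=\sum_{a\ge2}c'_a$. The left side is at least $(c_2'+T)/(A+c'_2)$. Hence $T\le(1+\eta)A+\eta c'_2\le(1+\eta)A+\eta T$, which means $T\le(1+2u)A$. The claim follows.

If $A=0$, add a constant $h>-\max Z$ to all functions and let $h$ decrease to $-\max Z$. This preserves every $c_a$, does not increase $B$, and makes $A$ positive with limit 0. ∎

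### A Potential Function

**Lemma 5** *Let $O\subseteq S$, $p=|O|\ge1$, $\omega=\rho(O)$ and $A_t=\int(f_O-f_{R_t})_+$, so that $A_t\le\rho(R_t)\le A_t+\omega$. There are numbers $\Phi_t$ with $A_t+2e^2\omega\le\Phi_t\le e^2(A_t+2\omega)$ such that, for $t>p$,*
$$(t-p)\delta_t\le(\sqrt{A_t}+\sqrt{2\omega})^2\le\Phi_t,\tag{1}$$
$$(t-p)\Phi_{t-1}\le(t-p+1)\Phi_t.\tag{2}$$

*Proof.* Apply Lemma 4 to the functions $o-a$, $a\in R_t$, on each cell $C_o$ of positive volume. Each cell omits one point from the sum, so at least $t-p$ points are never omitted. The values $A$ add up to $A_t$, and the values $B$ to at most $\omega$. Thus $(t-p)\delta_t\le(1+2u)A_t+(2+1/u)\omega$. Optimizing $u$ gives the first inequality in (1).

If $\omega=0$, put $\Phi(A)=A$. Otherwise put
$$\Phi(A)=w^2e^{2\sqrt{2\omega}/w},\qquad w=\sqrt A+\sqrt{2\omega}.$$
Then $\Phi(0)=2e^2\omega$, and $\Phi'(A)=e^{2\sqrt{2\omega}/w}$ lies in $[1,e^2]$. So $\Phi_t=\Phi(A_t)$ satisfies the stated bounds and (1).

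In both cases $\Phi$ is increasing and concave, and $w^2\Phi'=\Phi$. As $A_{t-1}\le A_t+\delta_t$, we get $\Phi_{t-1}\le\Phi_t+\Phi'(A_t)\delta_t\le\Phi_t+\Phi_t/(t-p)$. ∎

**Theorem 6** *For every instance, every run and all $1\le q\le t\le n$,*
$$\rho(R_t)\le\Big(1+2e^2\,\frac{n-t}{t-q+1}\Big)\mathrm{OPT}_q.$$
*In particular, $\rho(R_q)\le(1+15(n-q))\,\mathrm{OPT}_q$.*

*Proof.* Let $O$ be optimal for size $q$. Since $A_n=0$, iterating (2) gives $A_t+2e^2\omega\le2e^2\omega\,(n-q+1)/(t-q+1)$. Now use $\rho(R_t)\le A_t+\omega$. ∎

## Lower Bounds

We describe our instances by *losses* $\ell$, which stand for the points $-\ell$. Every user picks the smallest available loss. For a random user, the contribution of $\ell$ is
$$\int\Pr[\ell<y\le\text{all other remaining losses}]\,dy.\tag{3}$$

### Restricting the Set of Users

**Lemma 7** *Let $g_1,\dots,g_w$ be affine functions such that $P=\{x\in\Omega:\text{all }g_i(x)\le0\}$ has positive volume, and each $g_i$ is the only positive one on a set of positive volume. Add the "walls" $Mg_1,\dots,Mg_w$ to a finite nonempty set $S_0$ of points.*

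*For large $M$, every run keeps all walls until $w+1$ points remain. Its deletions up to then form a run on $S_0$ for users uniform in $P$. As $M\to\infty$, the value $\rho$ of the walls together with a nonempty $R\subseteq S_0$ tends to $\int_P(f_{S_0}-f_R)$.*

*Proof.* The contribution of each wall tends to infinity. The last claim follows by dominated convergence, because outside $P$ some wall eventually exceeds all of $S_0$. So the contributions of the points of $S_0$ converge to their contributions on $P$. There are finitely many comparisons between them, and all strict ones persist for large $M$. ∎

### The Linear Bound Is Tight

In the next construction, one excellent loss is made redundant by two slightly worse ones. These are made redundant by four others, and so on.

**Theorem 8** *For all $q,k\ge1$ and sufficiently large $d$, there is an instance with $n=q+2^{k+1}-2$ on which every run satisfies*
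$$\rho(R_{q+s-1})>\frac16\Big(\frac{2^k}s-1\Big)\mathrm{OPT}_q\qquad(1\le s<2^k).$$
*In particular, $\rho(R_q)>\frac{n-q}{12}\,\mathrm{OPT}_q$.*

*Proof.* We first work with independent exponential variables of mean 1. For $0\le i\le k$, the layer $F_i$ consists of $2^{k-i}$ losses $h_i+4^{-i}X$, each with its own variable $X$. Here
$$\Lambda_i=\sum_{j=0}^i2^{k+j},\qquad h_0=0,\qquad h_{i+1}=h_i+3/\Lambda_i.$$
By induction on $i$, for $y\ge0$ all losses in $F_0,\dots,F_i$ exceed $h_i+y$ with probability $e^{-3i-\Lambda_iy}$. Put $\theta_i=4^ie^{-3i}/\Lambda_i^2$, which decreases with $i$.

Losses in layers above $i$ are at least $h_{i+1}$. So by (3), a member of $F_i$ always has contribution at least
$$\int_0^{3/\Lambda_i}(e^{4^iy}-1)\,e^{-3i-\Lambda_iy}\,dy\ge(1-4e^{-3})\theta_i>\tfrac45\theta_i.$$
While $F_0,\dots,F_i$ are complete, a member of $F_{i+1}$ has contribution at most
$$\int_0^\infty4^{i+1}y\,e^{-3(i+1)-\Lambda_iy}\,dy=4e^{-3}\theta_i<\tfrac15\theta_i.$$
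Hence the layers are deleted in the order $F_k,F_{k-1},\dots,F_0$.

When $s<2^k$ losses remain, their expected minimum is $1/s$. The expected minimum of all losses lies in $[0,2^{-k}]$. So the remaining set has regret at least $1/s-2^{-k}$. The single member of $F_k$ has regret at most $h_k+4^{-k}<6\cdot2^{-k}$.

It remains to realize this on $\Omega$. Replace each variable $X$ by $d\cdot x_i$ for a separate coordinate $i$. Take $q-1$ further coordinates and put $g_i=d\cdot x_i-1$ for them. As $d\to\infty$, these finitely many scaled coordinates converge in distribution to independent exponential variables, and their second moments stay bounded. So all expected minima, conditioned on the set $P$ of Lemma 7, converge to their values above. The strict inequalities therefore hold for large $d$, and Lemma 7 completes the proof. ∎

Other values of $n$ are obtained by adding dominated points, which are deleted first.

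**Corollary 9** *For $n>q\ge1$ and unrestricted dimension, the worst-case ratio of reverse greedy is $\Theta(n-q)$, with absolute constants.*

### Almost Linear Ratio in Small Dimension

The last construction spends a coordinate on every loss. We now use the facets of a polytope with well-separated normals instead. This fits $m$ losses into $O(\log m)$ dimensions.

**Lemma 10** *Let $K\ge2$ be a power of two, let $j\ge1$, and put $m=(2^{10}K)^j$ and $\gamma_j=2^{-10j}$. There are a polytope with $m$ facets and dimension $D=O(K^2\log m)$, and $m$ nonnegative affine losses on it, with the following properties under the uniform distribution.*

1. *Each loss has mean $D/K^j$, and the minimum of all losses never exceeds $D/K^j$.*
2. *The density of each loss at $y\ge0$ is at most $\gamma_je^{K^{j-1}y/2}$.*
3. *For each loss $\ell$ and $0\le y\le K^{-j}/2$, we have $\Pr[\ell<y\le\text{all others}]\ge\gamma_jy(1-2K^jy)$.*
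4. *The minimum of any $r$ losses exceeds $y\ge0$ with probability at most $e^{-r\gamma_jy}$.*

*Proof.* We use the standard random construction of a small-bias code. Let $\mu=1/(4K)$ and $N=\lceil2\mu^{-2}\ln m\rceil$. Draw nonzero vectors $\xi_1,\dots,\xi_N\in\mathbb F_2^{\log_2m}$ independently and uniformly. For each $a\in\mathbb F_2^{\log_2m}$, define the unit vector $u_a=N^{-1/2}((-1)^{\langle a,\xi_i\rangle})_{i\le N}$.

For $a\ne b$, the product $\langle u_a,u_b\rangle$ is an average of $N$ independent signs with negative mean, and it depends only on $a+b$. By Hoeffding's inequality and a union bound over $m-1$ values, some outcome has $\langle u_a,u_b\rangle\le\mu$ for all $a\ne b$.

Work in the span of the $u_a$, and let $D$ be its dimension. Since $\sum_au_a=0$, the set $P=\{x:\langle u_a,x\rangle\le1\text{ for all }a\}$ is bounded. Each inequality defines a facet, because $u_a$ satisfies all others strictly. Coordinate sign changes permute the $u_a$ transitively. So all facets have the same area, namely $D\,\mathrm{vol}(P)/m$. Define
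$$\ell_a(x)=DK^{-j}(1-\langle u_a,x\rangle).$$
The average of the losses is identically $D/K^j$. Together with symmetry, this gives property 1.

Each loss has density $K^j/m=\gamma_j$ at 0. The probability in property 4 is log-concave in $y$. At 0 it has value 1 and right derivative $-r\gamma_j$. This gives property 4.

Now fix $a$, write $x=(1-s)u_a+v$ with $v\perp u_a$, and let $\kappa_b=\langle u_a,u_b\rangle\le\mu$ for $b\ne a$. The conditions $1-\langle u_b,x\rangle\ge s'$ become
$$\langle u_b,v\rangle\le1-\kappa_b-s'+s\kappa_b.$$
For $s=s'=0$, they describe the facet of $a$.

For $s'=0$ and $s\ge0$, the right side is at most $(1+2\mu s)(1-\kappa_b)$. So the slice has at most $e^{2\mu sD}$ times the area of the facet.

For $0\le s\le s'\le1/2$, the right side is at least $(1-2s')(1-\kappa_b)$. So the slice has at least $1-2s'D$ times the area of the facet.

Rescaling by $DK^{-j}$ gives properties 2 and 3. ∎

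**Theorem 11** *For every fixed $\epsilon>0$, there are infinitely many $n$ and instances with $d=O(\log^2n)$ and $q=(n+1)/2$ on which every run has ratio at least $n^{1-\epsilon}$. The worst-case ratio in dimension $d$ is $2^{\Omega(\sqrt d)}$.*

*Proof.* Fix $K$ and let $J\ge2$. For $j=1,\dots,J$, take the polytope of Lemma 10, with dimension $D_j$ and set of losses $F_j$. Let the users be uniform in the product $P$ of these polytopes, so that the layers $F_j$ are independent.

Add the constant loss $D_J/K^J$. By property 1, its contribution is zero. Every other loss has positive contribution, because it is the unique minimum near the interior of its facet. So the constant loss is deleted first.

We claim that the layers then disappear in the order $F_J,\dots,F_1$. Suppose that $j\ge2$, that $F_1,\dots,F_{j-1}$ are complete, and that the only other remaining losses are $r\ge1$ members of $F_j$. Put $\Lambda=r\gamma_j+\sum_{i=1}^{j-1}K^i$.

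For $0\le y\le1/(2\Lambda)$, property 2 shows that a member of $F_i$, $i\le j$, is below $y$ with probability at most $2\gamma_iy$. By (3), property 3 and a union bound over the other layers, a member of $F_i$ with $i<j$ has contribution at least
$$\int_0^{1/(2\Lambda)}\gamma_iy\,(1-2K^iy)\big(1-2(\Lambda-K^i)y\big)\,dy\ge\frac{\gamma_i}{24\Lambda^2}>\frac{32\gamma_j}{\Lambda^2}.$$

Some remaining member of $F_j$ is cheaper, as a case distinction shows.

- Suppose $r\gamma_j\le2K^{j-1}$. Then $\Lambda\le4K^{j-1}$. Let $Z$ be the minimum of $F_{j-1}$. By properties 2 and 4, the contribution of $\ell\in F_j$ is at most
$$\mathbb E(Z-\ell)_+\le\int_0^\infty\gamma_je^{K^{j-1}y/2}\,K^{1-j}e^{-K^{j-1}y}\,dy=2\gamma_jK^{2-2j}\le\frac{32\gamma_j}{\Lambda^2}.$$
- Otherwise $r\ge2$ and $\Lambda\le2r\gamma_j$. Apply Lemma 4 to the $r$ losses alone, with $B=0$ and $u\to0$. Their expected minimum is at most $1/(r\gamma_j)$ by property 4. So one of them has contribution at most $1/(r(r-1)\gamma_j)\le8\gamma_j/\Lambda^2$.

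This proves the claim. The last survivor lies in $F_1$, so its regret is at least $D_1/K-K^{-J}\ge1/(2K)$. The constant loss alone has regret at most $D_J/K^J$.

Place an affine copy of $P$ in the interior of $\Omega$, where $d=1+\sum_jD_j=O(J^2K^2\log K)$. Apply Lemma 7 with one wall for each of the $w=\sum_j(2^{10}K)^j$ facets. We obtain $n=2w+1$, $q=w+1$, and ratio at least $K^{J-1}/(3D_J)$.

If $K^\epsilon>2^{10}$, this exceeds $n^{1-\epsilon}$ for large $J$. If $K=2$, it is $2^{\Omega(J)}$ with $d=O(J^2)$. Intermediate dimensions are obtained by taking the product of $P$ with a cube. ∎

## Constant Ratio in Fixed Dimension

We now show that the dimension has to grow in such examples. In this section, $X\lesssim Y$ means $X\le d^{O(d)}Y$. We set $\Gamma=d^{\kappa d^2}$ for a large absolute constant $\kappa$, so that $\Gamma$ exceeds each of the finitely many hidden factors by as large a constant factor as needed.

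For $\delta>0$, let $R[\delta]$ be the first set of the run in which all contributions exceed $\delta$. Every deletion leading to this set costs at most $\delta$.

### No Deleted Point Becomes Valuable

**Lemma 12** *For all $a\in S$ and $\delta>0$, we have $\int(a-f_{R[\delta]})_+\le\Gamma\delta$.*

*Proof.* Let $R=R[\delta]$ and $\mathrm{epi}(R)=\{(x,y):x\in\Omega,\ y\ge f_R(x)\}$. The integral is the volume of the convex cap $P_a=\mathrm{epi}(R)\cap\{y\le a(x)\}$ in $\mathbb R^d$. Let $P$ be a cap of maximum volume $z$. Assume $z>0$ and place the origin at the centroid of $P$. Let $N$ be the set of deleted points whose caps meet $P/(2d)$.

We first localize these caps. Let $a\in N$ and $p\in P_a\cap P/(2d)$. The body $p+(1-\frac1{2d})P\subseteq P$ has centroid $p$ and volume at least $z/2$. A halfspace containing the centroid of a convex body contains at least $1/e$ of its volume (Grünbaum 1960). So $\mathrm{vol}(P_a\cap P)\ge z/6$.

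Take $v\in P_a$ with $v\ne p$. Let $\pi$ be the area of the projection of $P_a\cap P$ along $v-p$, and let $L$ be the length of the longest chord of $P$ in that direction. Steiner symmetrization gives $|v-p|\,\pi/d\le\mathrm{vol}(P_a)$. Also $\mathrm{vol}(P_a)\le z\le6L\pi$, so $|v-p|\le6dL$. Thus all caps of $N$ lie in $7d(P-P)$. By John's ellipsoid theorem, they lie in a common parallelepiped $Q$ with $\mathrm{vol}(Q)\lesssim z$.

Next, consider an earlier set $R'\supset R$ of the run that contains exactly $i\ge2$ members of $N$. Divide $Q$ into $k^d$ congruent boxes, where $k=\lfloor(i/2)^{1/d}\rfloor$. For each box center in $\mathrm{epi}(R)\setminus\mathrm{epi}(R')$, choose a point of $R'$ whose graph passes strictly above it. Let $R''$ consist of $R$ and the chosen points.

The set $U=\mathrm{epi}(R'')\setminus\mathrm{epi}(R')$ contains no box center. So every box meeting $U$ meets the boundary of one of these two convex sets. The boundary of a convex set meets $\lesssim k^{d-1}$ boxes, which gives $\mathrm{vol}(U\cap Q)\lesssim z/k$.

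At least $i/2$ points $a\in N\cap R'$ were not chosen. Their regions $\{f_{R'-a}(x)\le y<a(x)\}$ are disjoint, have volumes $c(a,R')$, and lie in $U\cap P_a\subseteq U\cap Q$. So the deletion made from $R'$ costs $\lesssim z\,i^{-1-1/d}$.

Finally, almost every point of $P/(2d)$ entered the epigraph when some member of $N$ was deleted. Bound the cost of the last $T$ such deletions by $\delta$ each, and the others by the preceding estimate. This gives
$$z\lesssim T\delta+z\sum_{i>T}i^{-1-1/d}\lesssim T\delta+zT^{-1/d}.$$
For a suitable $T=d^{O(d^2)}$, the last term, including its hidden factor, is at most $z/2$. Hence $z\le\Gamma\delta$. ∎

### Comparison Sets with Large Contributions

**Lemma 13** *If $c(o,O)\ge\lambda>0$ for all $o\in O$, then $\rho(R[\lambda/\Gamma^{10}])\le\Gamma^5\rho(O)$.*

*Proof.* Let the cell $C_o$ have volume $v_o$ and centroid $x_o$. Put
$$\epsilon_o=\int_{C_o}(f_S-o),\qquad z_o(R)=\int_{C_o}(o-f_R)_+,\qquad\|\ell\|_o=v_o\max_{C_o}|\ell|.$$
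Note that $\sum_o\epsilon_o=\rho(O)$.

*Geometry of a cell.* Every nonzero affine function $\ell$ satisfies
$$\|\ell\|_o\lesssim\int_{C_o}|\ell|,\qquad\mathrm{vol}\{x\in C_o:|\ell(x)|\le\beta\}\le\frac{4d\beta v_o^2}{\|\ell\|_o}.\tag{4}$$
For the first bound, shrink $C_o$ by a factor 4 towards a maximizer of $|\ell|$. On the shrunken body, $|\ell|$ is at least half its maximum. The second bound is nontrivial only if the range of $\ell$ has length at least $\max|\ell|/2$. It then holds because the density of $\ell$ on a convex body is at most $d$ divided by that length.

For $x\in\Omega$, let $\tau_o(x)$ be the least $\tau\ge1$ with $x\in x_o+\tau(C_o-x_o)$. Then
$$|\ell(x)|\le2\tau_o(x)\|\ell\|_o/v_o,\qquad f_O(x)-o(x)\ge(\tau_o(x)-1)\lambda/v_o.\tag{5}$$
The first bound is linear extrapolation. The second is trivial for $x\in C_o$. Otherwise, consider the concave function $o-f_{O-o}$. It is at least $\lambda/v_o$ at $x_o$ by Jensen's inequality, and it vanishes where the segment from $x_o$ to $x$ leaves $C_o$. Concavity gives the bound.

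*Representatives.* Call $b\in R$ a representative of $o$ in $R$ if $b(x_o)=f_R(x_o)$. We claim that
$$\|o-b\|_o\lesssim z_o(R)+\epsilon_o.\tag{6}$$
The function $Z=o-f_R$ is concave, so $Z(x_o)\le2Z(\frac{x+x_o}2)-Z(x)$. Integrating over $C_o$ gives
$$\int_{C_o}(o-b)=v_oZ(x_o)\lesssim\int_{C_o}|Z|\le z_o(R)+\epsilon_o.$$
Since also $\int_{C_o}(o-b)_-\le\epsilon_o$, the claim follows from (4).

*Bad cells.* Let $R^*=R[\lambda/\Gamma^{10}]$ and $z_o=z_o(R^*)$. Lemma 12 gives $z_o\le\lambda/\Gamma^9$. Call $o$ *bad* if $z_o>2\Gamma^4\epsilon_o$. The *scale* of a bad $o$ is the number $\delta\in2^{\mathbb Z}$ with $\Gamma^3\delta\le z_o<2\Gamma^3\delta$. It satisfies $\Gamma\epsilon_o<\delta\le\lambda/\Gamma^{12}$.

Let $a$ represent this $o$ in $R^*$, and let $b$ represent it in $R[\delta]\supseteq R^*$. By (6) and Lemma 12,
$$z_o\le\|o-a\|_o\lesssim z_o,\qquad\|o-b\|_o\lesssim\Gamma\delta.$$
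In particular, $a\ne b$. Let $W$ be the region where $a=f_{R[\delta]}$. Then
$$\delta<c(a,R[\delta])\le\int_W(a-b).$$
We show that most of this integral comes from well outside the cell.

Let $\beta=\|o-b\|_o/v_o$. On $W\cap C_o$ we have $o-a\le\beta$. Where $o-a<-\beta$, we have $a-b\le2(a-o)$. On the rest of $W\cap C_o$, we have $|o-a|\le\beta$ and $a-b\le2\beta$. By (4), the integral over $W\cap C_o$ is at most
$$2\epsilon_o+8d\,\|o-b\|_o^2/z_o\lesssim\delta/\Gamma.$$

By (5), $a-b\lesssim\tau_oz_o/v_o$ everywhere. The shell $1<\tau_o\le1+\Gamma^{-4}$ has volume $\lesssim\Gamma^{-4}v_o$, so it also contributes $\lesssim\delta/\Gamma$. The remaining part $W'$ of $W$ therefore contributes at least $\delta/2$. This implies $\int_{W'}\tau_o/v_o\gtrsim\Gamma^{-3}$.

On $W'$ we have $f_{R^*}=a$, and (5) gives
$$f_S-f_{R^*}\ge\frac{(\tau_o-1)\lambda-2\tau_o\|o-a\|_o}{v_o}\ge\frac{\tau_o\lambda}{4\Gamma^4v_o}.$$
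Consequently,
$$\int_W(f_S-f_{R^*})\ge\lambda/\Gamma^8.\tag{7}$$

*Counting bad cells.* Two bad points $o,o'$ cannot have the same representative $a$ in $R^*$. Suppose they do, with $v_o\le v_{o'}$, and let $\Delta=(o-o')(x_o)\ge\lambda/v_o$. Both $\|o-a\|_o$ and $\|o'-a\|_{o'}$ are at most $\lambda/8$. So $|(o-a)(x_o)|\le\Delta/8$. By (5), $\tau_{o'}(x_o)\lambda/v_{o'}\le2\Delta$, and hence $|(o'-a)(x_o)|\le\Delta/2$. These two bounds contradict the definition of $\Delta$.

So the regions $W$ of bad points of equal scale overlap only in null sets. By (7), each scale has at most $\Gamma^8\rho(R^*)/\lambda$ bad points. Summing over the scales,
$$\sum_{o\text{ bad}}z_o\le\frac{\Gamma^8\rho(R^*)}\lambda\sum_{\delta\le\lambda/\Gamma^{12}}2\Gamma^3\delta\le\frac{4\rho(R^*)}\Gamma.$$
Thus $\rho(R^*)\le\sum_o(\epsilon_o+z_o)\le(1+2\Gamma^4)\rho(O)+4\rho(R^*)/\Gamma$, which proves the lemma. ∎

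### The General Case

An optimal set may contain points of small contribution. We remove them by charging a price for each point.

**Theorem 14** *In dimension $d\ge2$, every run satisfies $\rho(R_q)\le d^{O(d^2)}\,\mathrm{OPT}_q$ for all $q$.*

*Proof.* We may assume $q<n$ and $\delta:=\delta_{q+1}>0$, since otherwise $\rho(R_q)=0$. Put $\lambda=\delta/\Gamma^{22}$. Let $O$ minimize $\rho(O)+\lambda|O|$ among the nonempty sets of size at most $q$. In the notation of Lemma 5,
$$\omega\le\mathrm{OPT}_q+\lambda(q-p).$$
By minimality, all contributions in $O$ are at least $\lambda$.

Let $R_t=R[\delta/\Gamma^{32}]$, so that $t>q$. Lemma 13 gives $\rho(R_t)\le\Gamma^5\omega$, and hence $\Phi_t\le8\Gamma^5\omega$. By (1), $t-p\le\Gamma^{32}\Phi_t/\delta$. Applying (1) at size $q+1$ and then iterating (2), we get
$$(q+1-p)^2\delta\le(q+2-p)\Phi_{q+1}\le(t-p+1)\Phi_t\le2\Gamma^{32}\Phi_t^2/\delta.$$
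Therefore $\lambda(q-p)\le\sqrt2\,\Gamma^{-6}\Phi_t\le\omega/2$, and so $\omega\le2\,\mathrm{OPT}_q$. Finally,
$$\rho(R_q)\le\rho(R_t)+(t-q)\delta\le\Gamma^5\omega+\Gamma^{32}\Phi_t\le\Gamma^{38}\,\mathrm{OPT}_q.\qquad∎$$

## Regret Minimizing Permutations

A run orders $S$ so that its prefixes are $R_1,\dots,R_n$. The permutation problem of Storandt and Funke asks to minimize the sum of the regrets of all prefixes. Every permutation costs at least $\sum_q\mathrm{OPT}_q$, so Theorem 14 gives a constant ratio in fixed dimension. In unrestricted dimension, the ratio is far smaller than for a single prefix.

**Theorem 15** *For the regret minimizing permutation problem in unrestricted dimension, the worst-case ratio of reverse greedy is $O(\log^3n)$ and $\Omega(\log n)$.*

*Proof.* Let $L=\max(2,\lceil\ln n\rceil)$, $\beta=(L+2)/(L-1)\le4$ and $\rho_t=\rho(R_t)$. For $t\ge2$, apply (1) to an optimal set of size $p=\lceil t/L\rceil$. We have $t-p\ge(t-1)(1-1/L)$ and
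$$(\sqrt{A_t}+\sqrt{2\omega})^2\le(1+2/L)(\rho_t+L\omega).$$
Therefore
$$\rho_{t-1}\le\rho_t+\frac\beta{t-1}\big(\rho_t+L\,\mathrm{OPT}_{\lceil t/L\rceil}\big).$$
Since $1+\beta/(t-1)\le(t/(t-1))^\beta$ and $n^{\beta-1}\le e^6$, this yields
$$(t-1)^\beta\rho_{t-1}\le t^\beta\rho_t+4e^6L\,\mathrm{OPT}_{\lceil t/L\rceil}.$$
As $\rho_n=0$, telescoping gives $s\rho_s\le s^\beta\rho_s\le4e^6L^2\sum_q\mathrm{OPT}_q$ for all $s$. Dividing by $s$ and summing proves the upper bound.

For the lower bound, take the instance of Theorem 8 with $q=1$. Any permutation that starts with the best single point costs at most $n\,\mathrm{OPT}_1$. Reverse greedy costs more than $\frac16\sum_{s<2^k}(2^k/s-1)\,\mathrm{OPT}_1=\Omega(n\log n)\,\mathrm{OPT}_1$. ∎

## Conclusions and Future Work

The steepness guarantee for reverse greedy on average regret can be replaced by $O(n-q)$, and in unrestricted dimension this order cannot be improved. In every fixed dimension the algorithm has a constant ratio, which forward greedy lacks even for $d=2$. Our constant is far too large to predict performance in practice, but Theorem 11 shows that it cannot be made polynomial in $d$.

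Two gaps remain open. The dependence on the dimension lies between $2^{\Omega(\sqrt d)}$ and $d^{O(d^2)}$, and the ratio for permutations lies between $\Omega(\log n)$ and $O(\log^3n)$. Our upper bounds also do not cover average $k$-regret for $k\ge2$, where the capping destroys the convexity that we use.

## References

Ball, K. 1988. Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. *Studia Mathematica* 88:69–84.

Bárány, I., and Larman, D. G. 1988. Convex bodies, economic cap coverings, random polytopes. *Mathematika* 35:274–291.

Brazitikos, S.; Giannopoulos, A.; Valettas, P.; and Vritsiou, B.-H. 2014. *Geometry of Isotropic Convex Bodies*. American Mathematical Society.

Chrobak, M.; Kenyon, C.; and Young, N. E. 2006. The reverse greedy algorithm for the metric k-median problem. *Information Processing Letters* 97:68–72.

Grünbaum, B. 1960. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics* 10:1257–1261.

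Hershkowitz, D. E., and Kehne, G. 2018. Reverse greedy is bad for k-center. arXiv:1810.01834.

Il'ev, V. P. 2001. An approximation guarantee of the greedy descent algorithm for minimizing a supermodular set function. *Discrete Applied Mathematics* 114:131–146.

Storandt, S., and Funke, S. 2019. Algorithms for average regret minimization. In *Proceedings of the Thirty-Third AAAI Conference on Artificial Intelligence*.

Zeighami, S., and Wong, R. C.-W. 2016. Minimizing average regret ratio in database. In *Proceedings of SIGMOD 2016*, 2265–2266.

Zeighami, S., and Wong, R. C.-W. 2018. Finding average regret ratio minimizing set in database. arXiv:1810.08047.
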